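\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand\R{\mathbb{R}}
\newcommand\HH{\mathbb{H}}
\newcommand\TT{\mathbb{T}}
\newcommand\p{\partial}
\renewcommand\d{\mathrm{d}}
\newcommand\jz{\langle z\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{Existence time for regularized systems of conservation laws with a convex entropy: the sharp exponent for $\mathcal C^2$ fluxes in dimension one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Court, Kunisch and Pfeiffer derive optimality conditions for systems of conservation laws with a $\mathcal C^2$ flux after adding a viscosity $\kappa$. Their states exist on a time interval common to all controls in a ball of $L^p$, and they leave open whether energy estimates can make this interval independent of $\kappa$. We show that in general they cannot. In dimension one, starting from rest and for $2\le p\le\infty$, an entropy with positive definite Hessian guarantees a time of order $\kappa^{p/(3p-4)}$. We construct a system of 72 equations, with a $\mathcal C^2$ flux, a uniformly convex entropy and distinct characteristic speeds at rest, for which the time is $\kappa^{p/(3p-4)+o(1)}$ for every such $p$. For a second example, with a $\mathcal C^\infty$ flux, we prove that the time tends to zero. Both examples come from an unforced viscous solution which tends to zero as $t\to-\infty$ and blows up at $t=0$. No growth condition is imposed on the fluxes at infinity.
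\end{abstract}

\noindent{\bf Keywords:} Systems of conservation laws, Parabolic regularization, Convex entropy, Distributed control, Blow-up, Resonance.\\[4pt]
\noindent{\bf AMS subject classifications (2020):} 35L65, 35K58, 35B44, 49J20.

\tableofcontents

\section{Introduction}

Let $\Omega=(0,L)$, let $\omega\subset\Omega$ be open and nonempty, and let $F\in\mathcal C^2(\R^k;\R^k)$. We consider the controlled system
\begin{equation}\label{sys}
\left\{\begin{array}{rl}
\p_t u-\kappa\p_x^2u+\p_xF(u)=\mathds 1_\omega\xi & \text{in }\Omega\times(0,T),\\
u=0&\text{on }\p\Omega\times(0,T),\\
u(\cdot,0)=0&\text{in }\Omega.
\end{array}\right.
\end{equation}
Court, Kunisch and Pfeiffer~\cite{CKP} use this regularization to maximize a trace of $u(\cdot,T)$ over the controls with $\|\xi\|_{L^p}\le c$. Their control-to-state mapping is defined for horizons $T$ on which all these controls give a solution. Call $T_\kappa$ the supremum of such horizons. At the end of their section~A.1.1 they point out that $T_\kappa$ might tend to zero with $\kappa$, and they leave aside the search for energy estimates that would exclude this.

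The natural hypothesis under which energy estimates exist is that $F$ has an entropy with positive definite Hessian. Under this hypothesis we prove, for $2\le p\le\infty$ and $\kappa\le1$, that
\[
T_\kappa\ge \tau_0\,\kappa^{\alpha_p},\qquad \alpha_p:=\frac{p}{3p-4}\quad(\alpha_2=1,\ \alpha_\infty=1/3),
\]
with $\tau_0>0$ independent of $\kappa$. Our main result is that this exponent cannot be improved for $\mathcal C^2$ fluxes, which is the class of~\cite{CKP}. A single system attains it for all $p$, $c$ and $\omega$. This system has a uniformly convex entropy on the whole state space and is strictly hyperbolic near $0$. For a variant with a $\mathcal C^\infty$ flux we prove that $T_\kappa\to0$, without a rate.

\paragraph{Link with earlier work.}
Bounds independent of $\kappa$ are classical for systems with invariant regions~\cite{CCS}, and for smooth strictly hyperbolic systems with data of small total variation~\cite{BB}. Hoff and Smoller~\cite{HS} use a convex entropy to obtain global solutions at fixed viscosity, for data small in $L^2\cap L^\infty$. Our lower bound is a localized version of their argument.

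In the opposite direction, resonance can amplify small inviscid solutions by arbitrarily large factors~\cite{JMR}, and inviscid solutions can become unbounded~\cite{Jen,BJ,CHL}. These examples do not give singularities for $\kappa>0$. Viscous singularities are known for the complex Burgers equation~\cite{PS}, which is not hyperbolic, and for two-dimensional parabolic systems with nonconstant diffusion~\cite{Moo}. We know of no earlier example of blow-up for $\p_tu+\p_xF(u)=\p_x^2u$ with a uniformly convex entropy. Ours starts from data arbitrarily small in $L^m$ for every $m\in(2,\infty]$. Hence, for $\mathcal C^2$ fluxes, the exponent $2$ in~\cite{HS} cannot be increased.

\paragraph{Method of construction.}
Take $\kappa=1$. A wave packet which survives for a time $R$ has wave number at most of order $R^{-1/2}$. A quadratic interaction acts on it within that time if its amplitude is at least $R^{-1/2}$. If its length is $R$, its energy is then of order $1$, whatever $R$ is. So the entropy leaves room for a cascade in which each packet passes energy to a shorter and higher one.

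We write such a cascade down first and define the flux afterwards. Each generation consists of one \emph{pump}, which supplies the energy, and thirty \emph{markers}. The values of the markers determine the position and the phase, so that a prescribed interaction becomes a function of the state.

Several ideas are borrowed. Fitting a nonlinearity to an embedded solution is done in~\cite{Tao2,Moo}, and a cascade which reproduces itself at smaller scales appears in~\cite{Tao1}. The depletion of a long pump by a short pulse travelling against it is the principle of Raman compression~\cite{MSF}. We also use Godunov's form of systems with an entropy~\cite{God} and Nash's oscillatory corrections~\cite{Nas}.

\paragraph{Plan.}
Section~\ref{sec-time} states the results and proves the lower bound. Section~\ref{sec-cascade} describes the cascade, and section~\ref{sec-law} builds the conservation law. Section~\ref{sec-appl} produces the controls, and section~\ref{sec-conc} lists what remains open. Three auxiliary lemmas are proved in the Appendix.

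\paragraph{Notation.}
We write $z=(x,t)$ and $\HH=\{t\le0\}$. For vector-valued maps, $v\cdot\d f$ is the 1-form $\sum_jv_j\,\d f_j$. A function $E$ is an \emph{entropy} for $F$ if $\nabla E\cdot\d F=\d Q$ for some function $Q$.

\section{The common existence time}\label{sec-time}

\subsection{The state equation}

A solution of~\eqref{sys} on $[0,T]$ is an element of
\[
\mathscr U(T)=L^2(0,T;H^2\cap H^1_0(\Omega))\cap H^1(0,T;L^2(\Omega))\subset\mathcal C(\overline\Omega\times[0,T]).
\]
Local existence is~\cite[Proposition~1]{CKP}. A bounded solution satisfies a linear parabolic system with bounded coefficients, and so does the difference of two of them. Hence solutions are unique and can be continued as long as they stay bounded. They also have the $L^p$-maximal regularity used in~\cite{CKP} when $\xi\in L^p$, $2\le p<\infty$.

For $p\in[2,\infty]$ and $c>0$ we define
\[
T_\kappa=\sup\big\{T>0\ \big|\ \text{\eqref{sys} has a solution on $[0,T]$ whenever }\|\xi\|_{L^p(\omega\times(0,T))}\le c\big\}.
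\]

\subsection{What the energy estimate gives}

\begin{theorem}\label{th-low}
Assume that $F\in\mathcal C^2$ has, near $0$, an entropy $E\in\mathcal C^2$ with $E''(0)$ positive definite. For $p\in[2,\infty]$ and $c>0$ there is $\tau_0>0$ such that $T_\kappa\ge\tau_0\kappa^{\alpha_p}$ for all $\kappa\in(0,1]$.
\end{theorem}

\begin{proof}
We may assume that $F$, $E$, $\nabla E$ and $Q$ vanish at $0$. On some ball $|u|\le\delta$ we then have $E''\ge0$, $|u|^2/C\le E\le C|u|^2$, $|Q|\le C|u|^2$ and $|F|+|\nabla E|\le C|u|$.

Put $\ell=\kappa^{\alpha_p-1}\ge1$, and replace $u$ by $u(\kappa x,\kappa t)$. The viscosity becomes $1$, and the new force $g$ satisfies
\[
\|g\|_{L^p}\le c\,\kappa^{1-2/p}=c\,\ell^{2/p-3/2}.
\]
Suppose that $|u|\le\delta$ up to a time $t\le\tau_0\ell$, where $\tau_0\le1$. It suffices to show that $|u(\cdot,t)|\le\delta/2$.

\textit{Step 1.} Multiply the inequality $\p_tE(u)+\p_xQ(u)-\p_x^2E(u)\le\nabla E(u)\cdot g$ by the weight $\varphi=\exp(-\sqrt{1+(x-x_0)^2/\ell^2})$ and integrate. The boundary terms vanish, and
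\[
\frac{\d}{\d t}\int\varphi E(u)\le\frac C\ell\int\varphi E(u)+C\ell^{1/2-1/p}\|g(t)\|_{L^p}\Big(\int\varphi E(u)\Big)^{1/2}.
\]
By the inequalities of Gronwall and H\"older, the $L^2$ norm of $u$ on any interval of length $1$ stays below $Cc\,\tau_0^{1-1/p}$.

\textit{Step 2.} Let $\tau\le1$, and write Duhamel's formula on $[(t-\tau)_+,t]$. The Gaussian bounds for the Dirichlet heat kernel and its gradient give
\[
\|u(t)\|_{L^\infty}\le C\tau^{-1/4}c\,\tau_0^{1-1/p}+C\tau^{1/2}\delta+C(\tau_0\ell)^{1-3/(2p)}\|g\|_{L^p}.
\]
The last term is at most $Cc\,\tau_0^{1/4}$. We conclude by choosing $\tau$ small, and then $\tau_0$ small.
\end{proof}

\subsection{Optimality of the exponent}

We say that $(F,E)$ satisfies (H) if $E$ is an entropy for $F$ on all of $\R^k$, if $\frac12\mathrm I\le E''\le2\mathrm I$ everywhere, and if the eigenvalues of $F'(0)$ are real and simple.

\begin{theorem}\label{th-main}
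Let $k=72$.
\begin{itemize}
\item[(i)] There is a pair $(F,E)\in\mathcal C^2\times\mathcal C^3$ satisfying {\rm(H)} such that, for all $L$, $\omega$, $c>0$ and $p\in[2,\infty]$,
\[
\lim_{\kappa\to0}\frac{\log T_\kappa}{\log\kappa}=\alpha_p.
\]
\item[(ii)] There is a pair $(F,E)$ of class $\mathcal C^\infty$ satisfying {\rm(H)} such that $T_\kappa\to0$ as $\kappa\to0$, for all $L$, $\omega$, $c>0$ and $p\in[2,\infty]$.
\end{itemize}
\end{theorem}

The controls are obtained by truncating an unforced solution.

\begin{theorem}\label{th-anc}
For the flux of Theorem~\ref{th-main}~(i), the system $\p_t\mathbf u+\p_xF(\mathbf u)=\p_x^2\mathbf u$ has a solution on $\R\times(-\infty,0)$ with the following properties. The functions $\mathbf u$ and $\p_x\mathbf u$ are locally bounded on $\HH\setminus\{0\}$, we have $|\mathbf u(z)|\to\infty$ as $z\to0$, and
\[
|\mathbf u(z)|\le|z|^{-1/2+o(1)},\qquad|\p_x\mathbf u(z)|\le|z|^{-1+o(1)}\qquad\text{as }|z|\to\infty.
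\]
In particular $\|\mathbf u(t)\|_{L^m}+\|\p_x\mathbf u(t)\|_{L^{m/2}}\to0$ as $t\to-\infty$, for every $m\in(2,\infty]$.
\end{theorem}

\section{A cascade of wave packets}\label{sec-cascade}

Until section~\ref{sec-appl} the viscosity is $1$. Let $c_j=1+j/600$ for $0\le j\le30$. The cascade takes its values in $\R^{62}$, with components $u_j^\pm$. Let $A$ be the diagonal matrix which multiplies $u_j^\pm$ by $\pm c_j$. The pumps are $u_0^\pm$, and the markers are $s^\pm=(u_1^\pm,\dots,u_{30}^\pm)$.

\subsection{Reference profiles}

In the plane of the variable $y=(y_1,y_2)$ consider the rectangles
\[
K_i=(1+i/10)\big([-2,2]\times[-1,1]\big),\qquad i=0,1,2.
\]
On $K_2$ we have $|y_1-c_jy_2|<4$. Choose $\ell_j\in(4,5)$ such that no three of the lines $y_1-c_jy_2=\pm\ell_j$ meet at a point. Then choose $\varepsilon>0$ such that $\ell_j+3\varepsilon<5$, and such that no point satisfies $\ell_j\le|y_1-c_jy_2|\le\ell_j+3\varepsilon$ for three indices $j$. Fix smooth functions $b_j$ with
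\[
b_j(\zeta)=e^{c_j\zeta}\ \text{ for }|\zeta|\le\ell_j,\qquad b_j(\zeta)=0\ \text{ for }|\zeta|\ge\ell_j+\varepsilon.
\]
Let $\mathcal S_j$ be the strip $|y_1-c_jy_2|\le\ell_j+3\varepsilon$. The points which lie in at least 28 of the strips $\mathcal S_1,\dots,\mathcal S_{30}$ form a compact set $\mathcal K\supset K_2$.

Let $\TT=\R^2/(2\pi\mathbb Z\times1200\pi\mathbb Z)$, $\Sigma=K_2\times\TT$ and $\Lambda=\diag(c_1,\dots,c_{30})$. Given real numbers $\phi_j$, define $\sigma:\R^2\times\TT\to\R^{30}$ by
\[
\sigma_j(y,\theta)=b_j(y_1-c_jy_2)\cos(\theta_1-c_j\theta_2+\phi_j),\qquad1\le j\le30.
\]
On $\Sigma$ we have
\begin{equation}\label{dsigma}
\p_{y_1}\sigma=\Lambda\sigma,\qquad\p_{y_2}\sigma=-\Lambda^2\sigma,\qquad\p_{\theta_2}\sigma=-\Lambda\p_{\theta_1}\sigma.
\end{equation}
The next lemma, proved in section~\ref{app-gen}, says that the markers determine the position, the phase and the amplitude.

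\begin{lemma}\label{lem-gen}
For almost every $(\phi_1,\dots,\phi_{30})$ the following hold.
\begin{itemize}
\item[(a)] The map $\sigma$ embeds $\Sigma$. At each point of $\Sigma$ the seven vectors $\Lambda^i\sigma$ $(0\le i\le3)$ and $\Lambda^i\p_{\theta_1}\sigma$ $(0\le i\le2)$ are linearly independent.
\item[(b)] For some $\delta>0$, the closed $\delta$-neighborhood $\mathcal M$ of $\sigma(K_1\times\TT)$ has two properties. No vector of $\mathcal M$ has three zero components. If $y\in\mathcal K$, $|s-\sigma(y,\theta)|\le\delta$ and $s\in\lambda\mathcal M$ with $\lambda>0$, then $y\in K_2$ and $1/2<\lambda<2$.
\end{itemize}
\end{lemma}

We fix such phases and set $\phi_0=0$.

\subsection{Scales and geometric configuration}

Generation $n$ has length $R_n=(n!)^2$, wave number $\nu_n=1/(n+1)!$ and direction $\iota_n=(-1)^n$. It occupies the components $u^{\iota_n}_j$. According to the two parts of Theorem~\ref{th-main}, its amplitude is
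\[
\text{(i)}\quad a_n=\gamma^{-n}/n!,\qquad\qquad\text{(ii)}\quad a_n=2^{-n}.
\]
The constant $\gamma\in(0,1)$ is fixed in section~\ref{sec-exch}. In both cases, for large $n$,
\begin{equation}\label{ratio}
2a_n\le a_{n-1}\le\gamma n\,a_n.
\end{equation}

We use the generations $n\ge n_0$, where $n_0$ is large and is chosen after $\gamma$. Constants depend neither on $n$ nor on $n_0$, and in this section and the next $o(1)$ refers to $n\to\infty$. A function of $(y,\theta)$ is called $O^*(X_n)$ if, for each $l$, its $\mathcal C^l$ norm is at most $C_ln^{C_l}X_n$.

Define the centers $z_n=(x_n,t_n)$ by $z_{n_0}=0$ and $z_{n-1}=z_n+10R_n(-\iota_n,1)$, so that generations with larger $n$ come earlier. The slow and fast variables of generation $n$ are
\[
y^{(n)}=\big(\iota_n(x-x_n),\,t-t_n\big)/R_n,\qquad\theta^{(n)}=\nu_nR_n\,y^{(n)}.
\]
In terms of $(y,\theta)=(y^{(n)},\theta^{(n)})$,
\begin{equation}\label{change}
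y^{(n-1)}=n^2(-y_1-10,\,y_2-10),\qquad\theta^{(n-1)}=(n+1)(-\theta_1,\theta_2)+\text{const}.
\end{equation}
The $j$-th strip of generation $n-1$ therefore lies in $\{|y_1+10+c_j(y_2-10)|\le5/n^2\}$. Its part with $|y_2|\le1$ lies in $K_0$.

Generation $n$ will be supported in $\mathcal G_n$, and it will create generation $n-1$ in the \emph{zone} $\mathcal Z_n\subset\mathcal G_n$, where
\[
\mathcal G_n=\Big\{z\in\HH\ \Big|\ t\ge t_{n+1}-R_{n+1},\ y^{(n)}\in\bigcup_j\mathcal S_j\Big\},\qquad\mathcal Z_n=\{z\in\HH\mid y^{(n)}\in K_2\}.
\]
We have $|z_n|\le CR_n$. For $n>n_0$ the origin has $y^{(n)}=(-10,10)+o(1)$, which is at distance more than $1$ from all the strips. Hence
\begin{equation}\label{geo}
|z|\le CR_{n+1}\text{ on }\mathcal G_n,\qquad|z|\ge R_n\text{ on }\mathcal G_n\text{ if }n>n_0,\qquad|z|\le CR_n\text{ on }\mathcal Z_n.
\end{equation}
It follows that two generations with the same direction never meet, that the zones are disjoint, and that only the generations $n$ and $n-1$ can meet $\mathcal Z_n$.

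\subsection{Exchange of energy}\label{sec-exch}

For $0\le j\le30$ define the phases and the free amplitudes
\[
\vartheta_{n,j}=\theta^{(n)}_1-c_j\theta^{(n)}_2+\phi_j,\qquad\beta_{n,j}=a_ne^{-\nu_n^2(t-t_n)}b_j\big(y^{(n)}_1-c_jy^{(n)}_2\big).
\]
Since $\nu_n^2R_{n+1}=1$, the exponential is bounded above and below on $\mathcal G_n$. Let $\rho$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$.

The depleted fraction $D_n$ of the pump is defined as follows. We set $D_{n_0}=0$. For $n>n_0$, in the variable $y=y^{(n)}$, we solve
\[
(\p_{y_2}+\p_{y_1})D_n=(\rho^2)'(y_2)\sum_{j=0}^{30}\frac{\beta_{n-1,j}^2}{\beta_{n,0}^2},\qquad D_n=0\ \text{ for }y_2\le-1.
\]
The numerator on the right is supported in $K_0$, where $\beta_{n,0}\ge a_n/C$, and the quotient is extended by zero. A line $y_1-y_2=\text{const}$ meets a strip of generation $n-1$ in a segment of length at most $C/n^2$. By~\eqref{ratio}, $0\le D_n\le C\gamma^2$, with $C$ independent of $\gamma$. We fix $\gamma$ so that $D_n\le1/2$.

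Define the amplitudes and their sources by
\[
B_{n,0}=\rho\big(y_2^{(n+1)}\big)\beta_{n,0}\sqrt{1-D_n},\qquad B_{n,j}=\rho\big(y_2^{(n+1)}\big)\beta_{n,j}\quad(j\ge1),
\]
\[
S_{n,j}=(\p_t+\iota_nc_j\p_x+\nu_n^2)B_{n,j}.
\]
As functions of $y^{(n)}$, $B_{n,j}=O^*(a_n)$ and $S_{n,j}=O^*(a_n/R_n)$. The last operator annihilates $\beta_{n,j}$. So $S_{n,j}$ is supported in $\{y^{(n+1)}\in K_0\}$, together with $\{y^{(n)}\in K_0\}$ when $j=0$ and $n>n_0$. In $\mathcal Z_n$ we have $\rho(y_2^{(n+1)})=1$ and $D_{n-1}=0$, and the equation for $D_n$ becomes the energy balance
\begin{equation}\label{balance}
B_{n,0}S_{n,0}+\sum_{j=0}^{30}B_{n-1,j}S_{n-1,j}=0\qquad\text{in }\mathcal Z_n,\quad n>n_0.
\end{equation}

\subsection{The approximate solution}

Put $N_{n,j}=-\iota_n\nu_n^{-1}S_{n,j}\sin\vartheta_{n,j}$. Let $u_{n,j}$ be the bounded solution on $\HH$ of
\[
(\p_t+\iota_nc_j\p_x-\p_x^2)u_{n,j}+\p_xN_{n,j}=0,\qquad u_{n,j}=0\ \text{ for }t\le t_{n+1}-R_{n+1}.
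\]
Omit the indices for a moment. The operator in parentheses maps $u-B\cos\vartheta$ to $\re(ge^{i\vartheta})$, where
\[
g=\p_x^2B-i\iota\big(\nu^{-1}\p_xS-2\nu\p_xB\big)=O^*\big(a_n/(n!\,R_n)\big).
\]
Let $G$ be the heat kernel, and set
\[
\tilde B(x,t)=\int_0^\infty\!\!\int_\R G(\zeta,\tau)\,e^{-i\iota\nu\zeta}\,g(x-\iota c_j\tau-\zeta,t-\tau)\,\d\zeta\,\d\tau.
\]
This convolution commutes with derivatives, and only $\tau\le CR_{n+1}$ contributes. Therefore
\begin{equation}\label{wkb}
u_{n,j}=B_{n,j}\cos\vartheta_{n,j}+\re\big(\tilde B_{n,j}e^{i\vartheta_{n,j}}\big),\qquad\tilde B_{n,j}=O^*(a_n/n!).
\end{equation}

Let $\chi_j(\zeta)$ be a smooth cut-off, equal to $1$ for $|\zeta|\le\ell_j+2\varepsilon$ and to $0$ for $|\zeta|\ge\ell_j+3\varepsilon$. Define
\[
\bar u_j^\pm=\sum_{\iota_n=\pm1}\chi_j\big(y^{(n)}_1-c_jy^{(n)}_2\big)u_{n,j},\qquad\bar N_j^\pm=\sum_{\iota_n=\pm1}N_{n,j},\qquad\bar e=(\p_t+A\p_x-\p_x^2)\bar u+\p_x\bar N.
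\]
We use the weight $\jz=R_{n_0}+|x|+4|t|$.

\begin{lemma}\label{lem-app}
If $R_n\le\jz<R_{n+1}$, then
\begin{equation}\label{size}
|\bar u|\le Ca_{n-1},\qquad|\p_x\bar u|\le Ca_{n-1}/n!.
\end{equation}
Moreover $|\bar e|\le\exp(-\jz^{1/2})$ on $\HH$.
\end{lemma}

\begin{proof}
By~\eqref{geo}, only the generations $n-1$ and $n$ can be present at such a point, so~\eqref{size} follows from~\eqref{wkb}.

Generation $n$ contributes to $\bar e$ only on the support of $\chi_j'$. In the frame moving at speed $\iota_nc_j$, this set is at distance at least $\varepsilon R_n$ from the support of $N_{n,j}$. The elapsed time is at most $CR_{n+1}$. The Gaussian bounds show that the contribution is at most $CR_{n+1}\exp(-R_n^2/(CR_{n+1}))$. This suffices, because $R_n^2/R_{n+1}=R_{n+1}/(n+1)^4$ and $\jz\le CR_{n+1}$ on $\mathcal G_n$.
\end{proof}

\section{Construction of the conservation law}\label{sec-law}

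We look for the flux in Godunov's form $F=\nabla P\circ\nabla E$. Then $E$ is an entropy, with $Q=\nabla E\cdot F-P\circ\nabla E$.

\subsection{The entropy variables in a zone}

Fix $n>n_0$. By~\eqref{change} and~\eqref{wkb}, each component of $\bar u$ and $\bar N$ in $\mathcal Z_n$ has the form $\re(b(y)e^{i\vartheta(\theta)})$, with $(y,\theta)=(y^{(n)},\theta^{(n)})$. Since $n+1$ is an integer, every $e^{i\vartheta}$ is well defined on $\TT$. Treating $y$ and $\theta$ as independent, we obtain maps $U,N:\Sigma\to\R^{62}$. Let $U^0$ be the map with components $B\cos\vartheta$. Then
\begin{equation}\label{transport}
\p_{\theta_2}U+\iota_nA\,\p_{\theta_1}U=0.
\end{equation}
We have $U=O^*(a_n)$ and $|U|\le Ca_{n-1}$, while $U-U^0$ and $N$ are $O^*(a_n/n!)$.

We use the subscript $s$ for the markers $s=s^{\iota_n}$, and the subscript $r$ for the 32 remaining components. The letter $A$ also denotes the corresponding blocks of $A$. We have $N_s=0$ and
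\begin{equation}\label{Us}
U_s=a_ne^{-\mu y_2}\sigma+O^*(a_n/n!),\qquad\mu=(n+1)^{-2}.
\end{equation}

For both generations $l\in\{n-1,n\}$ we have $\p_{\theta_1}\vartheta_{l,j}=\iota_l\nu_l/(\iota_n\nu_n)$. Hence, by~\eqref{balance},
\[
U^0\cdot\p_{\theta_1}N-N\cdot\p_{\theta_1}U^0=-\iota_n\nu_n^{-1}\sum_{l,j}B_{l,j}S_{l,j}=0.
\]
With $q=\frac12U^0\cdot N$, this reads
\begin{equation}\label{compat}
U^0\cdot\p_{\theta_1}N=\p_{\theta_1}q.
\end{equation}

\begin{lemma}\label{lem-Z}
There is a map $Z:\Sigma\to\R^{62}$, supported in $K_1\times\TT$, such that $Z=O^*(a_n/n!)$ and
\begin{equation}\label{Zeq}
Z\cdot\d U=0,\qquad Z\cdot A\,\d U+(U+Z)\cdot\d N=\d q.
\end{equation}
\end{lemma}

\begin{proof}
Take $Z_r=\chi(y)(U_r^0-U_r)$, where $\chi$ is smooth, equal to $1$ on $K_0$ and supported in $K_1$. Then $(U+Z)\cdot\d N=U^0\cdot\d N$. It remains to solve eight linear equations for $Z_s$ at each point:
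\[
Z_s\cdot\p U_s=-Z_r\cdot\p U_r,\qquad Z_s\cdot A\p U_s=\p q-U^0\cdot\p N-Z_r\cdot A\p U_r,
\]
where $\p\in\{\p_{y_1},\p_{y_2},\p_{\theta_1},\p_{\theta_2}\}$. The right-hand sides are $O^*(a_n^2/n!)$ and are supported in $K_1\times\TT$.

By~\eqref{transport} and~\eqref{compat}, the first equation for $\p_{\theta_2}$ is $-\iota_n$ times the second equation for $\p_{\theta_1}$. We discard it, and divide the others by $a_ne^{-\mu y_2}$. By~\eqref{dsigma} and~\eqref{Us}, the seven coefficient vectors are then, up to signs and errors $O^*(1/n!)$,
\[
\Lambda\sigma,\quad(\Lambda^2+\mu)\sigma,\quad\Lambda^2\sigma,\quad(\Lambda^3+\mu\Lambda)\sigma,\quad\p_{\theta_1}\sigma,\quad\Lambda\p_{\theta_1}\sigma,\quad\Lambda^2\p_{\theta_1}\sigma.
\]
By Lemma~\ref{lem-gen}~(a), their Gram determinant is at least $\mu^2/C$. Since $1/\mu$ is polynomial in $n$, the solution of least norm has the required properties.
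\end{proof}

\subsection{The flux and the entropy}

\paragraph{Extension to the state space.}
Put $V=U+Z$. By~\eqref{Zeq}, each of the two triples
\[
(\Phi,h,g)=(U,\ 0,\ Z),\qquad(\Phi,h,g)=\big(V,\ N\cdot V-q-\tfrac12Z\cdot AZ,\ N-AZ\big)
\]
satisfies $\d h=g\cdot\d\Phi$, and $h$ and $g$ are supported in $K_1\times\TT$.

In both cases $\Phi_s/a_n$ tends to the embedding $\sigma$ in $\mathcal C^\infty(\Sigma)$. So for some fixed $\delta_1\le\delta$, the image of the interior of $\Sigma$ under $\Phi_s$ has a tubular neighborhood of radius $\delta_1a_n$ in $\R^{30}$. Its projection $\pi$ onto $\Sigma$ satisfies $|D^l\pi|\le C_la_n^{-l}$. Let $\chi$ be a cut-off on $[0,\infty)$, equal to $1$ near $0$ and to $0$ beyond $\delta_1/2$. Consider
\[
u\longmapsto\chi\big(|u-\Phi(\pi)|/a_n\big)\,\big[h(\pi)+g(\pi)\cdot(u-\Phi(\pi))\big],\qquad\pi=\pi(u_s),
\]
extended by zero. This function is smooth on $\R^{62}$. Its gradient along $\Phi$ is $g$, because $\d h=g\cdot\d\Phi$. Call it $E_n$ for the first triple and $P_n$ for the second. Then
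\begin{gather}
\operatorname{supp}E_n\cup\operatorname{supp}P_n\subset\{s^{\iota_n}\in a_n\mathcal M,\ |u|\le Ca_{n-1}\},\label{supp}\\
|D^lE_n|+|D^lP_n|\le C_ln^{C_l}a_n^{2-l}/n!.\label{symb}
\end{gather}

\paragraph{Summation over the zones.}
Define
\[
E^0(u)=\tfrac12|u|^2+\sum_{n>n_0}E_n(u),\qquad P^0(v)=\tfrac12v\cdot Av+\sum_{n>n_0}P_n(v),\qquad F^0=\nabla P^0\circ\nabla E^0,
\]
and $\mathcal N(u)=F^0(u)-Au$. In case (i) the bound~\eqref{symb} for $l=3$ is $Cn^C\gamma^n$, so both series converge in $\mathcal C^3$. In case (ii) they converge in every $\mathcal C^l$. For $n_0$ large we have $\|(E^0)''-\mathrm I\|\le1/4$ and $|\mathcal N''|\le C$. Also $\mathcal N(0)=0$ and $\mathcal N'(0)=0$.

The functions $E_l$ and $P_l$ vanish for $|u|<a_l/C$. Let $C_1$ be a constant. By~\eqref{ratio}, only the terms with $l\ge n-C'$ affect $\mathcal N$ on the ball $|u|\le C_1a_{n-1}$. Hence~\eqref{symb} gives, with $C$ and $C'$ depending on $C_1$,
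\begin{equation}\label{Nprime}
|\mathcal N'(u)|\le Cn^C/n!\qquad\text{for }|u|\le C_1a_{n-1}.
\end{equation}

We now check that no term is active outside its own zone. Let $\bar v=\bar u+Z$ in the zones $\mathcal Z_n$ with $n>n_0$, and $\bar v=\bar u$ elsewhere.

\begin{proposition}\label{prop-flux}
Let $n\ge n_0$. If the markers $s^{\iota_n}$ of $\bar u(z)$ or of $\bar v(z)$ lie in $a_n\mathcal M$, then $z\in\mathcal Z_n$. Moreover $\mathcal N(\bar u)=\bar N$ on $\HH$.
\end{proposition}

\begin{proof}
This vector of markers is nonzero, so $z\in\mathcal G_l$ for a unique $l$ with $\iota_l=\iota_n$. Its $j$-th component vanishes unless $y^{(l)}\in\mathcal S_j$. This holds for $\bar v$ as well, by the formula for $Z_r$ and the support of $Z_s$.

By the first property in Lemma~\ref{lem-gen}~(b), $y^{(l)}\in\mathcal K$. There $\rho(y_2^{(l+1)})=1$, and the vector equals $a_l(\sigma(y^{(l)},\theta^{(l)})+o(1))$. The second property gives $y^{(l)}\in K_2$ and $1/2<a_n/a_l<2$. Thus $l=n$ by~\eqref{ratio}.

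By~\eqref{supp} it follows that $\nabla E^0(\bar u)=\bar v$ and $\nabla P^0(\bar v)=A\bar u+\bar N$ on $\HH$.
\end{proof}

\subsection{An exact solution}

\begin{proposition}\label{prop-exact}
Let $\psi(z)=\exp(-\jz^{1/4})$. The system $\p_tu+\p_xF^0(u)=\p_x^2u$ has a continuous solution $u^0=\bar u+\tilde u$ on $\HH$ with $|\tilde u|\le\psi$ and $|\p_x\tilde u|\le\psi$. In particular $u^0$ satisfies the bounds~\eqref{size}.
\end{proposition}

\begin{proof}
\textit{Step 1.} Let $\mathcal I$ be the Duhamel operator of $\p_t+A\p_x-\p_x^2$ started at $t=-\infty$. On a component with speed $\lambda\in[-2,2]$ it is
\[
\mathcal IH(z)=\int_0^\infty\!\!\int_\R G(\zeta,\tau)H(z')\,\d\zeta\,\d\tau,\qquad z'=(x-\lambda\tau-\zeta,\ t-\tau).
\]
Here $\langle z'\rangle\ge\jz+2\tau-|\zeta|\ge\jz+\tau-\zeta^2/(4\tau)$. Let $\Psi>0$ be decreasing on $[R_{n_0},\infty)$, with $|\Psi'|\le\Psi/2$. Then $\Psi(\langle z'\rangle)\le\Psi(\jz+\tau)e^{\zeta^2/(8\tau)}$. So $|H|\le\Psi(\jz)$ implies
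\[
|\p_x^i\mathcal IH(z)|\le C\int_0^\infty\tau^{-i/2}\Psi(\jz+\tau)\,\d\tau,\qquad i=0,1.
\]
With $\Psi(r)=\exp(-r^{1/2})$ and $n_0$ large, this gives $|\mathcal I\bar e|+|\p_x\mathcal I\bar e|\le\psi/2$. Next take $\Psi(r)=r^{-2/5}\exp(-r^{1/4})$. Since $(r+\tau)^{1/4}-r^{1/4}\ge\min(\tau r^{-3/4},\tau^{1/4})/C$, we get
\begin{equation}\label{gain}
|H|\le\jz^{-2/5}\psi\quad\Longrightarrow\quad|\p_x\mathcal IH|\le C\jz^{3/8-2/5}\psi\le\psi/2.
\end{equation}

\textit{Step 2.} Consider the continuous functions $\tilde u$ which are Lipschitz in $x$ and satisfy $|\tilde u|\le\psi$ and $|\p_x\tilde u|\le\psi$. They form a complete metric space for the distance $\sup|\tilde u_1-\tilde u_2|/\psi$. Put $H(\tilde u)=\mathcal N(\bar u+\tilde u)-\mathcal N(\bar u)$. By Proposition~\ref{prop-flux}, we need a fixed point of
\[
\tilde u\longmapsto-\mathcal I\bar e-\p_x\mathcal IH(\tilde u).
\]
For $R_n\le\jz<R_{n+1}$, the estimates~\eqref{size}, \eqref{Nprime} and $|\mathcal N''|\le C$ give
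\[
|H(\tilde u)|+|\p_xH(\tilde u)|\le Cn^C\psi/n!\le\jz^{-2/5}\psi,\qquad|H(\tilde u_1)-H(\tilde u_2)|\le\jz^{-2/5}|\tilde u_1-\tilde u_2|.
\]
By~\eqref{gain}, applied to $H$, to $\p_xH$ and to differences, the map is a contraction of this space.
\end{proof}

We next describe $u^0$ near the origin, which is the center of the last generation. Write $n=n_0$ and $s=s^{\iota_n}$, and let $s(z)$ denote these markers of $u^0(z)$. Put $\psi_0=\psi(0)$, and
\[
\mathcal D=\{z\in\HH\mid|z|\le1\},\qquad\mathcal O=\big\{u\in\R^{62}\ \big|\ |s-a_n\sigma(0,0)|<\delta a_n,\ |s^{-\iota_n}|<2\psi_0\big\}.
\]

\begin{lemma}\label{lem-origin}
For $n_0$ large the following hold.
\begin{itemize}
\item[(a)] All $E_l$ and $P_l$ vanish on $\mathcal O$, and $u^0(\mathcal D)\subset\mathcal O$.
\item[(b)] On $\mathcal D$ the function $u^0$ is smooth, $s$ is an embedding, and the vectors $\p_xs$, $\p_ts$, $A\p_xs$, $A\p_ts$ are linearly independent.
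\item[(c)] $|s(z)-s(0)|>\psi_0$ for all $z\in\HH$ with $|z|\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $l>n$ with $\iota_l=\iota_n$, use~\eqref{supp} and Lemma~\ref{lem-gen}~(b). Suppose that $\iota_l=-\iota_n$ and that the set in~\eqref{supp} for the index $l$ meets $\mathcal O$. Then $a_n\le Ca_{l-1}$ and $a_l\le C\psi_0$. By~\eqref{ratio}, the first inequality forces $l\le n+C$, and so $a_l\ge a_n/(Cn^C)$. This contradicts the second. Finally, \eqref{wkb} shows that $\bar u(z)$ and $u^0(z)$ lie in $\mathcal O$ for $|z|\le2$.

(b) For $|z|\le2$ we have $\bar e=0$, and by (a) the function $\tilde u$ solves $(\p_t+A\p_x-\p_x^2)\tilde u=0$ there. By interior estimates, it is smooth on $\mathcal D$ with derivatives $O(\psi_0)$. So on $\mathcal D$, with $\sigma$ evaluated at $(0,0)$,
\[
\p_xs=\iota_na_n\nu_n(\p_{\theta_1}\sigma+o(1)),\qquad\p_x^2s=-a_n\nu_n^2(\sigma+o(1)),\qquad\p_ts=-A\p_xs+\p_x^2s.
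\]
The four vectors in the statement have the same span as $\p_xs$, $\p_x^2s$, $A\p_xs$, $A\p_ts$. Up to scalar factors these tend to $\p_{\theta_1}\sigma$, $\sigma$, $\Lambda\p_{\theta_1}\sigma$, $\Lambda^2\p_{\theta_1}\sigma$, which are independent. Also $Ds/(a_n\nu_n)$ is uniformly close to a constant injective matrix on the convex set $\mathcal D$, so $s$ is an embedding.

(c) Assume $|s(z)-s(0)|\le\psi_0$. The markers of $\bar u(z)$ and $\bar u(0)$ then differ by at most $3\psi_0$, so $z\in\mathcal Z_n$ by Proposition~\ref{prop-flux}. Formula~\eqref{Us} holds for $n=n_0$ on the half $y_2\le0$ of $\Sigma$, and it shows that $U_s/a_n$ is uniformly bi-Lipschitz there. Hence $|y^{(n)}|\le C\psi_0/a_n$, and $|z|\le CR_n\psi_0/a_n<1$.
\end{proof}

From now on $n_0$ is fixed.

\subsection{Adding a singularity}\label{sec-sing}

We add ten components, which the last generation creates near the origin. The next two lemmas are proved in sections~\ref{app-ext} and~\ref{app-sing}.

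\begin{lemma}\label{lem-ext}
Let $\Phi$ be a proper smooth embedding of $\mathcal D$ or of $\mathcal D\setminus\{0\}$ into a Euclidean space. Let $h$ and $g$ be smooth, with $\d h=g\cdot\d\Phi$. Then there is a smooth function $P$ on the whole space with $\nabla P\circ\Phi=g$. It can be taken supported in any given neighborhood of $\Phi(\operatorname{supp}(h,g))$.
\end{lemma}

\begin{lemma}\label{lem-sing}
For every $r_0>0$ there are smooth maps $w,f:\HH\setminus\{0\}\to\R^{10}$ and $q_*:\HH\setminus\{0\}\to\R$, vanishing for $|z|\ge r_0$, with three properties: $\p_tw+\p_xf=\p_x^2w$; $|w(z)|\to\infty$ as $z\to0$; and the form $\Xi=w\cdot\d f-\d q_*$ extends smoothly to $\HH$.
\end{lemma}

\begin{proposition}\label{prop-final}
There is a pair $(F,E)$ on $\R^{72}$ which satisfies {\rm(H)}, is as regular as $(F^0,E^0)$, and satisfies $F(u,0)=(F^0(u),0)$ for small $u$. There is $\varepsilon_*>0$ such that $\mathbf u=(u^0,\varepsilon_*w)$ solves $\p_t\mathbf u+\p_xF(\mathbf u)=\p_x^2\mathbf u$ for $t<0$, where $w$ is given by Lemma~\ref{lem-sing} with some $r_0<1$.
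\end{proposition}

\begin{proof}
\textit{Step 1: the entropy.} Choose $r_0<1$ such that $|s(z)-s(0)|<\psi_0/2$ for $|z|\le r_0$. By Lemma~\ref{lem-origin}~(b), the equations
\[
Y\cdot\d s=0,\qquad Y\cdot A\,\d s=-\Xi
\]
have a smooth solution $Y:\mathcal D\to\R^{30}$ of least norm. It vanishes for $|z|\ge r_0$. Lemma~\ref{lem-ext} gives $E_*\in\mathcal C_c^\infty(\{|s-s(0)|<\psi_0\})$ with $\nabla E_*\circ s=Y$ on $\mathcal D$. For $(u,u')\in\R^{62}\times\R^{10}$ set
\[
E(u,u')=E^0(u)+\tfrac12|u'|^2+\varepsilon_*^2E_*(s).
\]
For small $\varepsilon_*$ we have $\frac12\mathrm I\le E''\le2\mathrm I$.

\textit{Step 2: the flux.} Regard $Y$ as a vector of $\R^{62}$. On $\mathcal D\setminus\{0\}$ put
\[
\mathbf v=\nabla E(\mathbf u)=(u^0+\varepsilon_*^2Y,\ \varepsilon_*w),\qquad\mathbf f=(Au^0,\ \varepsilon_*f),\qquad\mathbf q=\tfrac12u^0\cdot Au^0+\varepsilon_*^2q_*.
\]
The choice of $Y$ gives $\mathbf v\cdot\d\mathbf f=\d\mathbf q$. For small $\varepsilon_*$ the map $\mathbf v$ is an embedding, because its markers embed $\mathcal D$. It is proper because $|w|\to\infty$ at the origin.

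Let $A'=\diag(2,3,\dots,11)$ and $\mathbf A=\diag(A,A')$. The functions
\[
g=\mathbf f-\mathbf A\mathbf v,\qquad h=\mathbf f\cdot\mathbf v-\mathbf q-\tfrac12\mathbf v\cdot\mathbf A\mathbf v
\]
satisfy $\d h=g\cdot\d\mathbf v$ and vanish for $|z|\ge r_0$. Let $\mathcal O'=\mathcal O\cap\{|s-s(0)|<\psi_0\}$. For small $\varepsilon_*$, Lemma~\ref{lem-ext} gives a smooth $P_*$, supported in $\mathcal O'\times\R^{10}$, with $\nabla P_*\circ\mathbf v=g$. Set
\[
P(v,v')=P^0(v)+\tfrac12v'\cdot A'v'+P_*(v,v'),\qquad F=\nabla P\circ\nabla E.
\]
The terms $E_*$ and $P_*$ vanish near $0$. Hence $F(u,0)=(F^0(u),0)$ for small $u$, and $F'(0)=\mathbf A$ has simple eigenvalues.

\textit{Step 3: verification.} On $\mathcal D\setminus\{0\}$ we have $F(\mathbf u)=\mathbf A\mathbf v+g=\mathbf f$. Outside $\mathcal D$, Lemma~\ref{lem-origin}~(c) shows that $E_*$ is inactive and that $u^0\notin\mathcal O'$. The map $\nabla E^0$ is injective and is the identity on $\mathcal O'$. So $\nabla E^0(u^0)\notin\mathcal O'$, and $P_*$ is inactive too. Therefore $F(\mathbf u)=(F^0(u^0),\varepsilon_*f)$ on all of $\HH\setminus\{0\}$, and $\mathbf u$ is a solution.
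\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-anc}]
Take $\mathbf u$ from Proposition~\ref{prop-final}, in case (i). For $R_n\le\jz<R_{n+1}$, both $a_{n-1}$ and $1/n!$ equal $\jz^{-1/2+o(1)}$. The bounds at infinity follow from~\eqref{size}.
\end{proof}

\section{Application to the controlled system}\label{sec-appl}

\begin{proof}[Proof of Theorem~\ref{th-main}]
Take $(F,E)$ and $\mathbf u$ from Proposition~\ref{prop-final}. Let $x_0\in\omega$, let $T>0$ satisfy $[x_0-T,x_0+T]\subset\omega$, and assume that $R=T/\kappa$ is large. Let $\chi\in\mathcal C_c^\infty(\{|z|<1\};[0,1])$ equal $1$ for $|z|\le1/2$, and put $\chi_R(z)=\chi(z/R)$. Define
\[
u(x,t)=(\chi_R\mathbf u)\Big(\frac{x-x_0}\kappa,\frac{t-T}\kappa\Big),\qquad\xi(x,t)=\frac1\kappa\,g\Big(\frac{x-x_0}\kappa,\frac{t-T}\kappa\Big),
\]
where
\[
g=(\p_t\chi_R-\p_x^2\chi_R)\mathbf u-2\p_x\chi_R\,\p_x\mathbf u+\p_x\chi_R\,F'(\chi_R\mathbf u)\mathbf u+\chi_R\big(F'(\chi_R\mathbf u)-F'(\mathbf u)\big)\p_x\mathbf u.
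\]
Then $u$ satisfies~\eqref{sys} for $t<T$. The function $g$ is supported in $R/2\le|z|\le R$, where $\mathbf u=(u^0,0)$ is small. Define $n$ by $R_n\le R<R_{n+1}$. From~\eqref{size} and~\eqref{Nprime} we get $|g|\le Cn^Ca_n/R$, and so
\begin{equation}\label{cost}
\|\xi\|_{L^p(\omega\times(0,T))}\le Cn^Ca_n\,T^{2/p-1}.
\end{equation}

For $T'<T$ the function $\p_xF(u)$ is bounded on $\Omega\times(0,T')$, so $u\in\mathscr U(T')$. But $u$ is unbounded near $(x_0,T)$. By uniqueness, the control $\xi$ has no solution on $[0,T]$, and its extension by zero has none on a longer interval. Hence $T_\kappa\le T$ as soon as the right-hand side of~\eqref{cost} is at most $c$.

In case (i), $n^Ca_n=R^{-1/2+o(1)}$. Take $T=\kappa^\alpha$ with $0<\alpha<\alpha_p$. Then $R\to\infty$ as $\kappa\to0$, and
\[
\|\xi\|_{L^p}\le\kappa^{1/2-\alpha(3/2-2/p)+o(1)}=\kappa^{(1-\alpha/\alpha_p)/2+o(1)}\longrightarrow0.
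\]
So $T_\kappa\le\kappa^\alpha$ for small $\kappa$. Together with Theorem~\ref{th-low}, this gives the limit.

In case (ii) we keep $T$ fixed. As $\kappa\to0$ we have $n\to\infty$ and $n^C2^{-n}\to0$. So $T_\kappa\le T$ for small $\kappa$, and $T$ can be taken arbitrarily small.
\end{proof}

\begin{remark}
For either system, fix a horizon $T$ and a bound $c$, and let $\kappa$ be small. The control above can be delayed so that the blow-up occurs just after $T$. The solution then exists on $[0,T]$, and $|u(x_0,T)|$ is as large as we wish. With the terminal cost $\phi(u)=|u|^2$ and an observation point allowed in $\omega$, the regularized problem of~\cite{CKP} therefore has value $+\infty$, even when it is restricted to the controls for which the state exists.
\end{remark}

\section{Conclusion}\label{sec-conc}

For $\mathcal C^2$ fluxes in dimension one and a state initially at rest, an entropy with positive definite Hessian guarantees a common existence time of order $\kappa^{p/(3p-4)}$, and it guarantees no smaller exponent. A horizon independent of $\kappa$ in~\cite{CKP} thus requires more than a uniformly convex entropy and strict hyperbolicity at rest. This remains true for smooth fluxes and for arbitrarily small bounded controls.

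The examples are built for the purpose. They have many components, we claim strict hyperbolicity only near $0$, and the blow-up relies on the absence of a growth condition at infinity. We do not know whether the exponent $p/(3p-4)$ is attained by a smooth or polynomial flux, nor what replaces it in higher dimensions.

\appendix

\section{Proofs of the auxiliary lemmas}

\subsection{On the choice of the phases}\label{app-gen}

\begin{proof}[Proof of Lemma~\ref{lem-gen}]
Let $g_1,\dots,g_{30}$ be smooth complex functions on a manifold of dimension $D$. For almost every $\phi$, at every point of the manifold,
\begin{equation}\label{generic}
\text{at most $D$ indices satisfy both }g_j\ne0\text{ and }\re(e^{i\phi_j}g_j)=0.
\end{equation}
Indeed, for $D+1$ given indices, the exceptional values of $(e^{2i\phi_j})$ lie in the image of the smooth map $(-\bar g_j/g_j)$. This image is a null set in a torus of dimension $D+1$. We apply~\eqref{generic} three times.

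\textit{Step 1.} Take $g_j=e^{i(\theta_1-c_j\theta_2)}$ and $D=2$. At most two of the cosines vanish at any $\theta$. So at most two components of $\sigma$ vanish at any point of $\Sigma$. This gives the first property in (b) for small $\delta$. If $y\in\mathcal K$, then $|y_1-c_jy_2|\le\ell_j$ for at least 26 indices, by the choice of $\varepsilon$. Hence $\sigma\ne0$ on $\mathcal K\times\TT$.

\textit{Step 2.} Suppose that $\sigma(y,\theta)=\lambda\sigma(y',\theta')$, with $y'\in K_2$ and $\lambda>0$. We claim that $\lambda=1$ and $(y,\theta)=(y',\theta')$. By Step~1 we have $y\in\mathcal K$, and $\re(e^{i\phi_j}g_j)=0$ for at least 26 indices, where
\[
g_j=e^{c_j(y_1-c_jy_2)+i(\theta_1-c_j\theta_2)}-\lambda e^{c_j(y_1'-c_jy_2')+i(\theta_1'-c_j\theta_2')}.
\]
Here $D=9$, so $g_j=0$ for at least 17 indices. Taking moduli gives $c_j(y_1-y_1')-c_j^2(y_2-y_2')=\log\lambda$ for these indices. Hence $y=y'$ and $\lambda=1$. Two of the 17 indices are consecutive, and comparing the arguments for these two gives $\theta=\theta'$ in $\TT$.

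\textit{Step 3.} A linear combination of the seven vectors in (a) has $j$-th component
\[
b_j\re\big(e^{i\phi_j}\Pi(c_j)e^{i(\theta_1-c_j\theta_2)}\big),
\]
where $\Pi$ is a polynomial with real part of degree at most 3 and imaginary part of degree at most 2. The pairs $(\Pi,\theta)$ form a manifold of dimension $9$. If the combination vanishes, $\Pi$ has 21 roots, so $\Pi=0$. By~\eqref{dsigma}, $\sigma$ is then an immersion on $\Sigma$, and by Step~2 it is an embedding.

\textit{Step 4.} Suppose that the second property in (b) fails along a sequence $\delta\to0$. Along a subsequence, $s\to\sigma(y,\theta)$ and $s/\lambda\to\sigma(y',\theta')$, with $y\in\mathcal K$ and $y'\in K_1$. Both limits are nonzero, so $\lambda$ has a positive finite limit. By Step~2 this limit is $1$, and $y=y'$ is interior to $K_2$. This is a contradiction.
\end{proof}

\subsection{On the extension of a gradient}\label{app-ext}

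\begin{proof}[Proof of Lemma~\ref{lem-ext}]
Near a point of the image, choose a smooth local left inverse $\pi$ of $\Phi$, after extending $\Phi$, $h$ and $g$ across the boundary if necessary. The function $h(\pi)+g(\pi)\cdot(u-\Phi(\pi))$ has value $h$ and gradient $g$ along $\Phi$. The set $\Phi(\operatorname{supp}(h,g))$ is closed by properness, and on its complement the zero function has the same two properties. Glue these functions with a locally finite partition of unity. They all take the same values on the image, so the terms containing gradients of the partition cancel there.
\end{proof}

\subsection{On the singular components}\label{app-sing}

\begin{proof}[Proof of Lemma~\ref{lem-sing}]
We take $w=\p_xW$ and $f=\p_x^2W-\p_tW$, so that the equation holds for any $W$. It is enough to obtain the other two properties near the origin. Afterwards we multiply $W$ and $q_*$ by a cut-off equal to $1$ near the origin.

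\textit{Step 1: two components which release energy.} Let $\chi\in\mathcal C_c^\infty(-1,1)$ be nonnegative, equal to $1$ near $0$, with integral $1$. Put
\[
W_1=\chi(x)\,x\log(x^2+|t|),\qquad W_2=|t|^{1/4}\chi\big(x/|t|^{1/4}\big),
\]
with $W_2=0$ at $t=0$. Both are smooth on $\HH\setminus\{0\}$, and $w_1=\log(x^2+|t|)+O(1)$ tends to $-\infty$ at the origin. For these two components let
\[
\Gamma(t)=\int_\R w\cdot\p_xf\,\d x=\int_\R w\cdot(\p_x^2w-\p_tw)\,\d x.
\]
The contribution of $W_2$ is $\frac18|t|^{-3/4}\|\chi'\|_{L^2}^2-|t|^{-1/4}\|\chi''\|_{L^2}^2$. That of $W_1$ is $O(|t|^{-1/2}|\log|t||)$, because $|\p_tw_1|+|\p_x^2w_1|\le C/(x^2+|t|)$. So $\Gamma>0$ for small $|t|$. Define
\[
q_*(x,t)=\int_{-\infty}^x\Big(w\cdot\p_xf-\Gamma(t)|t|^{-1}\chi(x'/|t|)\Big)\d x'.
\]
It also equals minus the integral from $x$ to $+\infty$. Using the first expression for $x<0$ and the second for $x>0$, we see that $q_*$ is smooth on $\HH\setminus\{0\}$. The form $\Theta=w\cdot\d f-\d q_*=\Theta_1\d x+\Theta_2\d t$ has $\Theta_1=\Gamma|t|^{-1}\chi(x/|t|)\ge0$ near the origin.

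\textit{Step 2: eight components which dissipate it.} Let $b$ be real, smooth and compactly supported, and let $M\in\R$. Consider the potential $\lambda^{-2}b\,e^{i\lambda(x+Mt)}$, with values in $\mathbb C=\R^2$. It gives
\[
w=\lambda^{-1}\big(ib+O(\lambda^{-1})\big)e^{i\lambda(x+Mt)},\qquad f=\big(-b+O(\lambda^{-1})\big)e^{i\lambda(x+Mt)}.
\]
The exponentials cancel in $\re(\bar w\,\d f)$. So, as $\lambda\to\infty$,
\begin{equation}\label{sink}
w\cdot\d f=-b^2(\d x+M\d t)+O(\lambda^{-1})\qquad\text{in every }\mathcal C^l\text{ norm}.
\end{equation}

For large integers $l$ take $\chi_l\in\mathcal C_c^\infty(\{2^{-l-1}<|z|<2^{-l+1}\})$ with $\sum_l\chi_l^2=1$ on a punctured neighborhood of $0$. Given $\varepsilon_l>0$, choose $M_l$ with $\varepsilon_lM_l>|\Theta_2|$ on the support of $\chi_l$. The functions
\[
b_{l,\pm}=\chi_l\sqrt{(\Theta_1+\varepsilon_l\pm\Theta_2/M_l)/2}
\]
are smooth, and $\sum_\pm b_{l,\pm}^2(\d x\pm M_l\d t)=\chi_l^2(\Theta+\varepsilon_l\d x)$.

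For each sign and each parity of $l$, add to $W$ the complex component
\[
\sum_l\lambda_l^{-2}\,b_{l,\pm}\,e^{i\lambda_l(x\pm M_lt)}.
\]
The terms of each of these four sums have disjoint supports. By~\eqref{sink}, near the origin we now have $\Xi=\sum_l\Xi_l$, where $\Xi_l=-\varepsilon_l\chi_l^2\d x+O(\lambda_l^{-1})$ is supported in $\operatorname{supp}\chi_l$. Choose $\varepsilon_l$, then $M_l$, then $\lambda_l$, so that $\|\Xi_l\|_{\mathcal C^l}\le2^{-l}$. The series converges in $\mathcal C^\infty(\HH)$, which proves the lemma.
\end{proof}

\end{document}
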